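\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LR}{\operatorname{LR}}

\begin{document}
\title{An Elementary Proof for Multivariate Jumps Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Henneuse states that the local range of a histogram locates the jumps of a piecewise continuous signal at the Hausdorff rate $(\log(n)/n)^{1/d}$, under a $\mu$-reach condition. We give a short, self-contained proof, with the same calibration and constant and a smaller failure probability. The geometry reduces to maximizing one continuous function on a compact set, and no gradient flow is needed. We also make explicit a convention on the faces of the domain, and show that the theorem is false without it.
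\end{abstract}

\section*{Introduction}
Locating the edges of a noisy image is a basic problem of non-parametric statistics. In the regression model with fixed design, the data are
\begin{equation}\label{model}
X_i=f(x_i)+\sigma\varepsilon_i,\qquad 1\le i\le n=N^d,
\end{equation}
where the $x_i$ form the regular grid of $Q=[0,1]^d$, $\sigma>0$, and the $\varepsilon_i$ are independent $\mathcal N(0,1)$ variables. The target is
$$D_f=\{x\in Q: J_f(x)>0\},\qquad J_f(x)=\limsup_{y\to x}f(y)-\liminf_{y\to x}f(y).$$

Classical results prescribe the shape of $D_f$. \citet{KT93} obtain minimax rates when it is the graph of a H\"older function. \citet{MS94} use kernel differences for a boundary that cuts the domain in two, and \citet{Wang98} uses wavelets for curves in the plane. \citet{Qiu02} treats $D_f$ as a set of points, with guarantees away from its singularities.

\citet{Hen24} allows corners and crossings in every dimension, by assuming a lower bound on the $\mu$-reach of \citet{CCL09}. The proof of the main result, Theorem 1 there, rests on two lemmas. The first bounds the error of the histogram on the cubes that avoid $D_f$. The second, quoted from \citet[Lemma 3.1]{CCLT07}, bounds the distance from a point to the boundary of an offset, and supplies such cubes on both sides of a jump. This second lemma carries the geometric difficulty. The standard route to it follows the flow of the generalized gradient of a distance function. That vector field is discontinuous, and the existence of its flow is itself a theorem, due to \citet{Lie04}.

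\subsection*{Contribution}
We prove Theorem 1 of \citet{Hen24} directly from the definitions and the Gaussian tail bound. There are two simplifications.
\begin{itemize}
\item The quoted lemma and the theory behind it are replaced by the argument of Rolle's theorem: subtract a cone from the distance function and look at an interior maximum.
\item We never identify the pieces that meet at a jump, nor study the $\mu$-reach of their complements. We compare cube averages with values of $f$ in the same component of $Q\setminus D_f$. This one comparison rules out both missed jumps and false detections, for all signals at once.
\end{itemize}
The estimator, the union bound and the plan of proving two inclusions are those of \citet{Hen24}. Working with a noise maximum that does not involve $f$ is standard, and is done for instance in \citet{Hen26}. Penalizing by a cone is the idea of \citet{Eke74}, and its use to turn slope bounds into distance bounds is familiar in the theory of error bounds \citep{AC04}. Our Lemma \ref{rolle} is a variant of the lemma of \citet{CCLT07}, and the two computations that end its proof express classical properties of the generalized gradient. Our contribution is the short route to the theorem that these ideas give. The minimax lower bound of \citet{Hen24} is a separate result, which we do not revisit.

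Section \ref{sec:frame} lists the assumptions and Section \ref{sec:est} states the results. The whole proof of the theorem is Appendix \ref{app:main}. Appendix \ref{app:rel} examines the boundary convention and is not needed for that proof.

\section{Framework}\label{sec:frame}
We write $\|\cdot\|$ for the Euclidean norm and $B(x,\rho)$ for an open ball of $\R^d$. The symbol $\partial$ denotes the boundary in $\R^d$, and $\partial_Q$ the boundary relative to $Q$. Given $\mu\in(0,1]$, $R_\mu>0$, $l>0$ and $\omega\geq 0$ with $\omega(t)\to0$ as $t\to0$, the class $\F=\F_d(\omega,\mu,R_\mu,l)$ consists of the functions $f:Q\to\R$ with the following properties.
\begin{itemize}
\item \textbf{A1.} There are relatively open sets $M_1,\dots,M_k\subset Q$, whose closures cover $Q$, such that $|f(x)-f(y)|\le\omega(\|x-y\|)$ whenever $x$ and $y$ lie in the same $M_i$.
\item \textbf{A2.} For each $x\in Q$ there is an $i$ with $f(x)=\liminf_{M_i\ni y\to x}f(y)$.
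\item \textbf{A3.} The set $K=\bigcup_i\partial M_i$ has $\mu$-reach at least $R_\mu$. To spell this out, let $d_K$ be the distance to $K$, and let $\theta_K(y)$ be the center of the smallest closed ball containing the points of $K$ nearest to $y$. The condition is
$$\|\nabla_K(y)\|\ge\mu\quad\text{whenever }0<d_K(y)<R_\mu,\qquad\text{where }\nabla_K(y)=\frac{y-\theta_K(y)}{d_K(y)}.$$
We only use it for $y\in Q$.
\item \textbf{A4.} $J_f>l$ on $\bigcup_i\partial_QM_i$.
\end{itemize}
The function $f$ is continuous on each $M_i$, and a point outside all of them lies in some $\partial_QM_i$. Hence
\begin{equation}\label{sets}
D_f=Q\setminus\bigcup_iM_i=\bigcup_i\partial_QM_i,\qquad K=D_f\cup\partial Q.
\end{equation}
In particular, every connected subset of $Q\setminus D_f$ lies in a single $M_i$.

\medskip
\noindent\textbf{The faces of the cube.} \citet{Hen24} uses one boundary symbol in \textbf{A3} and \textbf{A4} without specifying the topology. If boundaries are taken in $\R^d$, that class is contained in $\F$, since our \textbf{A4} asks for less. If they are taken relative to $Q$, the theorem is false. Proposition \ref{rel} proves this and gives what remains true in that case.

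\medskip
The loss is the Hausdorff distance $d_H(A,A')=\inf\{t\ge0: A\subset (A')^t,\ A'\subset A^t\}$, where $A^t$ is the set of points of $Q$ at distance at most $t$ from $A$. We give it the value $0$ if both sets are empty and $\sqrt d$ if only one is.

\section{Jumps estimation}\label{sec:est}
Let $C_h$ be the family of closed cubes of the grid of step $h$ on $Q$. If $1/h$ is not an integer, the last interval in each coordinate is taken to be $[1-h,1]$. For each $x\in Q$ fix a cube $H(x)\in C_h$ containing it, and let $\hat f_H$ be the mean of the $X_i$ with $x_i\in H$. Given $r>0$, write $H\sim H'$ when these cubes are at distance less than $r$. The estimator of \citet{Hen24} is
$$\hat D_f=\{x\in Q:\LR(x)\ge l/2\},\qquad \LR(x)=\max_{H\sim H(x)}\hat f_H-\min_{H\sim H(x)}\hat f_H.$$
Thus $\LR(x)$ is the range of the histogram over the window $H(x)^r$.\footnote{The formula printed in \citet{Hen24} has limits as $y\to x$ and would not depend on $r$; the proof there uses the range over the window. The histogram is ambiguous on the faces of the cubes, and we leave out the cubes that only touch the window. Including them changes nothing below, except that $\delta_n<2r_n$ becomes $\delta_n\le 2r_n$ when $d=\mu=1$, and the bound on $\delta_n$ in Proposition \ref{rel} becomes non-strict.} In the next statement, $s_n\to\infty$ slowly enough that $r_n\to0$, as the original proof also requires.

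\begin{thm}[{\citealp[Theorem 1]{Hen24}}]\label{main}
Let
$$h_n=\left(\frac{\log(n^2)}{n}\right)^{1/d}\times\begin{cases}2(512\sigma^2/l^2)^{1/d}&\sigma\text{ known},\\ s_n&\text{otherwise},\end{cases}
\qquad
r_n=h_n\times\begin{cases}(1+\sqrt d)/\mu&\mu\text{ known},\\ s_n&\text{otherwise}.\end{cases}$$
For all large $n$, there are $\delta_n<2r_n$ and an event of probability at least $1-2n^{-7}$ on which
$$D_f\subset\hat D_f\subset D_f^{\delta_n}\qquad\text{for every }f\in\F.$$
In particular,
$$\mathbb P\Big(\sup_{f\in\F}d_H(\hat D_f,D_f)\ge2r_n\Big)\le2n^{-7}\le2r_n.$$
\end{thm}

The supremum is taken with the same noise $(\varepsilon_i)$ for all signals. The proof is in Appendix \ref{app:main}. Since $d_H\le\sqrt d$, the risk bound follows at once.

\begin{crl}
For all large $n$, $\ \sup_{f\in\F}\mathbb E\big[d_H(\hat D_f,D_f)\big]\le2r_n+2\sqrt d\,n^{-7}$.
\end{crl}

We now turn to relative boundaries. Let $\F^{\rm rel}$ be the class obtained by imposing \textbf{A3} on $D_f$ in place of $D_f\cup\partial Q$. Say that a vector $v$ \emph{points out of $Q$ at $y\in Q$} if $y+sv\notin Q$ for all $s>0$. The following is proved in Appendix \ref{app:rel}.

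\begin{prp}\label{rel}\leavevmode
\begin{enumerate}
\item[(i)] There is $c>0$ such that, for every $n$ and every estimator $\tilde D$,
$$\sup_{f\in\F^{\rm rel}}\mathbb P\big(d_H(\tilde D,D_f)\ge1/4\big)\ge c.$$
\item[(ii)] For all large $n$ there is $\delta_n<r_n+2\sqrt d\,h_n$ such that, with probability at least $1-2n^{-7}$, the following holds for every $f\in\F^{\rm rel}$. We have $\hat D_f\subset D_f^{\delta_n}$, and each $x\in D_f$ belongs to $\hat D_f$ unless $\nabla_{D_f}$ points out of $Q$ somewhere on $(\partial Q\cap B(x,r_n))\setminus D_f$.
\item[(iii)] For $d=2$, known $\mu=1$ and $R_\mu\le1/8$, one cannot replace $\delta_n$ by $2r_n$ in (ii), even for jumps far from $\partial Q$.
\end{enumerate}
\end{prp}

By (ii), the rate holds for every $\mu\in(0,1]$ when the jumps stay $r_n$ away from the faces, and also for a cut such as $\{z\in Q: z_1=1/2\}$. The error is then below $3r_n$, and below $2r_n$ if $\mu\le(1+\sqrt d)/(2\sqrt d)$ or if $\mu$ is unknown.

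\section{Conclusion}
To detect a jump, it is enough to apply the $\mu$-reach condition at two points, each the maximizer of a penalized distance function. The rest is connectedness and a union bound. The argument also delivers the inclusions $D_f\subset\hat D_f\subset D_f^{2r_n}$, which are the statistical input to the homology and persistence results of \citet{Hen24}.

\begin{thebibliography}{99}
\bibitem[Az\'e and Corvellec(2004)]{AC04} D. Az\'e and J.-N. Corvellec. Characterizations of error bounds for lower semicontinuous functions on metric spaces. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 10(3):409--425, 2004.
\bibitem[Chazal et al.(2007)]{CCLT07} F. Chazal, D. Cohen-Steiner, A. Lieutier and B. Thibert. Shape smoothing using double offsets. In \emph{ACM Symposium on Solid and Physical Modeling}, 2007.
\bibitem[Chazal et al.(2009)]{CCL09} F. Chazal, D. Cohen-Steiner and A. Lieutier. A sampling theory for compact sets in Euclidean space. \emph{Discrete and Computational Geometry}, 41:461--479, 2009.
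\bibitem[Ekeland(1974)]{Eke74} I. Ekeland. On the variational principle. \emph{Journal of Mathematical Analysis and Applications}, 47:324--353, 1974.
\bibitem[Henneuse(2024)]{Hen24} H. Henneuse. A geometric approach for multivariate jumps detection. arXiv:2410.03231, 2024.
\bibitem[Henneuse(2026)]{Hen26} H. Henneuse. Persistence diagrams estimation of multivariate piecewise H\"older-continuous signals. \emph{Journal of Machine Learning Research}, 27(31):1--55, 2026. We refer to the preprint arXiv:2403.19396.
\bibitem[Korostelev and Tsybakov(1993)]{KT93} A. Korostelev and A. Tsybakov. \emph{Minimax Theory of Image Reconstruction}. Springer, 1993.
\bibitem[Lieutier(2004)]{Lie04} A. Lieutier. Any open bounded subset of $\R^n$ has the same homotopy type as its medial axis. \emph{Computer-Aided Design}, 36(11):1029--1046, 2004.
\bibitem[M\"uller and Song(1994)]{MS94} H.-G. M\"uller and K.-S. Song. Maximin estimation of multidimensional boundaries. \emph{Journal of Multivariate Analysis}, 50(2):265--281, 1994.
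\bibitem[Qiu(2002)]{Qiu02} P. Qiu. A nonparametric procedure to detect jumps in regression surfaces. \emph{Journal of Computational and Graphical Statistics}, 11(4):799--822, 2002.
\bibitem[Wang(1998)]{Wang98} Y. Wang. Change curve estimation via wavelets. \emph{Journal of the American Statistical Association}, 93(441):163--172, 1998.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{main}}\label{app:main}
We begin with a mean value inequality, valid for any compact set.

\begin{lmm}\label{rolle}
Let $K\subset\R^d$ be compact and nonempty, $a\notin K$ and $\rho>0$. Let $V$ be the connected component of $a$ in $B(a,\rho)\setminus K$. Then some $y\in V$ satisfies $\rho\,\|\nabla_K(y)\|\le\sup_Vd_K$.
\end{lmm}

\begin{proof}
Put $\nu=\rho^{-1}\sup_Vd_K$ and
$$\varphi(z)=d_K(z)-\nu\|z-a\|.$$
Then $\varphi(a)>0$, while $\varphi\le0$ on $\partial V\subset K\cup\partial B(a,\rho)$. So $\varphi$ attains its maximum over $\overline V$ at a point $y$ of the open set $V$. Take $y$ as the origin. Write $\Delta=d_K(0)$ and $\theta=\theta_K(0)$, let $\Gamma$ be the set of points of $K$ of norm $\Delta$, and let $m=\min_{p\in\Gamma}\langle p,\theta\rangle$. We must show that $\|\theta\|\le\nu\Delta$.

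For small $s>0$, let $p_s\in K$ be nearest to $-s\theta$. Since $\|p_s\|\ge\Delta$ and $\varphi(-s\theta)\le\varphi(0)$,
$$\Delta^2+2s\langle p_s,\theta\rangle\le\|p_s+s\theta\|^2=d_K(-s\theta)^2\le(\Delta+\nu s\|\theta\|)^2.$$
As $s\to0$, a subsequence of $p_s$ converges to a point of $\Gamma$, and so $m\le\nu\Delta\|\theta\|$. On the other hand, by the definition of $\theta$, the function
$$s\longmapsto\max_{p\in\Gamma}\|p-s\theta\|^2=\Delta^2-2sm+s^2\|\theta\|^2\qquad(s>0)$$
is smallest at $s=1$. Hence $\|\theta\|^2=m\le\nu\Delta\|\theta\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Drop the index $n$. Since $r\to0$ and $hN\to\infty$, for large $n$ there are at most $n$ cubes, each contains at least $nh^d/2\ge1024\,\sigma^2l^{-2}\log n$ design points, and
$$1/n\le(1+\sqrt d)h/\mu\le r<R_\mu,\qquad \omega<l/8\ \text{ on }(0,3r].$$
Let $\delta$ be the largest diameter of $H\cup H'$ over the finitely many pairs $H\sim H'$. Then $\delta<r+2\sqrt d\,h<3r$.

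\medskip
\noindent\textbf{1. The comparison.} Let $E$ be the event that, in every cube, the mean of the $\sigma\varepsilon_i$ is at most $l/8$ in absolute value. Each mean is a centered Gaussian of variance at most $l^2/(1024\log n)$, so $\mathbb P(E^c)\le n\cdot2e^{-8\log n}=2n^{-7}$. This event does not involve $f$. Assume it holds, and let $f\in\F$. By \eqref{sets} and \textbf{A1},
\begin{equation}\label{comp}
|\hat f_H-f(z)|<l/4\quad\text{if $H\subset B(z,3r)$ and $H$, $z$ lie in the same component of $Q\setminus D_f$.}
\end{equation}

\noindent\textbf{2. No false detection.} Let $x\in Q\setminus D_f^\delta$. The convex set $Q\cap\overline B(x,\delta)$ avoids $D_f$ and contains every $H\sim H(x)$. By \eqref{comp} with $z=x$, we get $\LR(x)<l/2$. Thus $\hat D_f\subset D_f^\delta$.

\medskip
\noindent\textbf{3. No missed jump.} Put $\rho=r-h/2$. Let $x\in K$ and $a\in Q\setminus K$ with $\|a-x\|<h/2$, and let $V$ be as in Lemma \ref{rolle}. It is connected and avoids $\partial Q$, so $V\subset Q\cap B(x,r)$. Hence $0<d_K<R_\mu$ on $V$, and the lemma and \textbf{A3} give
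\begin{equation}\label{deep}
\sup_Vd_K\ge\mu\rho>\sqrt d\,h.
\end{equation}
Choose $w\in V$ with $d_K(w)>\sqrt d\,h$. The cube $H_a=H(w)$ avoids $K$, meets $V$ and lies in $B(a,2r)$, so $|\hat f_{H_a}-f(a)|<l/4$ by \eqref{comp}. Also $H_a\sim H(x)$, because $\|w-x\|<r$.

Now let $x\in D_f$. By \textbf{A4} there are $a,b\in Q\cap B(x,h/2)$ with $f(a)-f(b)>l$. Keeping these properties, we can move $a$ and $b$ into $\bigcup_iM_i$ by \textbf{A2}, and then off $\partial Q$ by continuity. They now lie outside $K$, so
$$\LR(x)\ge\hat f_{H_a}-\hat f_{H_b}>l-l/4-l/4=l/2.$$
Thus $D_f\subset\hat D_f$.

\medskip
\noindent\textbf{4. The constant.} Since $\partial Q\subset K$, we have $d_K(z)\le\min_jz_j\le\|z\|/\sqrt d$ on $Q$. At the vertex $x=0$, \eqref{deep} therefore gives $\mu\rho\le(\rho+\|a\|)/\sqrt d$. Letting $a\to0$ in the dense set $Q\setminus K$ yields $\mu\le1/\sqrt d$. So $r\ge\sqrt d(1+\sqrt d)h\ge2\sqrt d\,h$, and $\delta<2r$.
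\end{proof}

\section{Proof of Proposition \ref{rel}}\label{app:rel}
\begin{proof}[Proof of (i)]
For $0<\eta<1/4$, let $f(z)=2l\,\mathbf 1\{z_1+\dots+z_d<\eta\}$ and $g(z)=f(1-z_1,\dots,1-z_d)$. Their jump sets are convex, so nearest points are unique and the generalized gradients have norm $1$. Hence $f,g\in\F^{\rm rel}$, whatever the parameters. Moreover $d_H(D_f,D_g)\ge\sqrt d-2\eta>1/2$, so an estimate with error below $1/4$ tells $f$ from $g$.

For small $\eta$, the two signals agree at all design points except possibly two vertices of $Q$. The mean vectors in \eqref{model} are then at distance at most $2\sqrt2\,l$. By the Neyman--Pearson lemma, any test errs under $f$ or under $g$ with probability at least $c=\mathbb P(\varepsilon_1>\sqrt2\,l/\sigma)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Steps 1 and 2 do not use \textbf{A3}. In Step 3, take $K=D_f$ and let $V$ be the component of $a$ in $(Q\cap B(a,\rho))\setminus K$. The proof of Lemma \ref{rolle}, with $\partial_QV$ in place of $\partial V$, again gives a maximizer $y\in V$. Its maximality is only used against the points $y+s\nabla_K(y)$ with small $s>0$. These lie in $V$ unless $\nabla_K(y)$ points out of $Q$ at $y$, which requires $y\in(\partial Q\cap B(x,r))\setminus D_f$. Outside that case \eqref{deep} holds, and Step 3 concludes as before.
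\end{proof}

\begin{proof}[Proof of (iii)]
Here $r=(1+\sqrt2)h$. Let $H=u+[0,h]^2$ be a grid square containing the center of $Q$, and $H'=H+(3h,2h)$. Their distance is $\sqrt5\,h<r$, and the corner $v=u+(4h,3h)$ of $H'$ is at distance $5h$ from $u$. Let $S$ be the open disc of radius $1/8$, centered on the ray from $u$ through $v$, whose distance to $u$ is $4.9h$.

For large $n$, the disc $S$ is far from $\partial Q$, misses $H$, and contains $B(v,h/10)$, hence a design point of $H'$. The signal $f=A\mathbf 1_S$ is in $\F^{\rm rel}$ for all $A>l$. Whatever the noise, $\hat f_{H'}-\hat f_H\ge l/2$ once $A$ is large. Then $\hat D_f$ contains the interior of $H$, whose points near $u$ are at distance more than $4.85h>2r$ from $D_f$.
\end{proof}
\end{document}
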